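\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\def\scr{\mathcal}
\def\R{\mathbb R}
\def\supp{\operatorname{supp}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title[Risk-Weighted Scoring Rules and Domination]{Proper Scoring Rules and Domination for Risk-Weighted Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\begin{abstract}
On a finite space, every rank-dependent (risk-weighted) agent whose risk function is continuous and strictly increasing has a continuous symmetric scoring rule that is strictly proper by her own standard, and under any such rule each non-probability is dominated by a probability. The rule can also be made strictly truth-directed when the risk function satisfies a smoothness and log-concavity condition, but not in general. On $n\ge3$ points, a rule with all these properties can be additive if and only if the risk function is the identity on $[1/n,1]$.
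\end{abstract}

\maketitle

Fix $\Omega=\{1,\dots,n\}$ with $n\ge2$. A credence is a function $c$ from the subsets of $\Omega$ to $[0,1]$. Write $\scr C$ for the set of credences, with its Euclidean metric, and $\scr P$ for the probabilities among them. We put $c_i=c(\{i\})$ and identify $p\in\scr P$ with $(p_1,\dots,p_n)$. A scoring rule is a map $s:\scr C\to[-\infty,\infty)^n$. Here $s(c)_\omega$ is the accuracy of $c$ at $\omega$, so higher scores are better.

A \emph{risk function} is a continuous strictly increasing $r:[0,1]\to[0,1]$ with $r(0)=0$ and $r(1)=1$. In the rank-dependent theory of Quiggin (1982), defended as a theory of rationality by Buchak (2013), an agent with probability $p$ and risk function $r$ gives a vector $f$ of utilities the value
$$
   V_pf=b+\int_b^\infty r\bigl(p(\{\omega:f_\omega>t\})\bigr)\,dt .
$$
Here $b$ is any real lower bound for $f$ on the support of $p$, and $V_pf=-\infty$ if there is none. The choice $r(x)=x$ gives the expectation $E_pf$, while $r(x)=x^2$ is the standard example of risk avoidance. Call $s$ \emph{strictly $r$-proper} if $V_ps(c)<V_ps(p)$ whenever $p\in\scr P$ and $c\in\scr C\setminus\{p\}$.

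A permutation $\sigma$ of $\Omega$ acts on credences by $(\sigma c)(\sigma A)=c(A)$ and on vectors by $(\sigma f)_{\sigma(i)}=f_i$. Call $s$ \emph{symmetric} if $s(\sigma c)=\sigma s(c)$ always, so that accuracy does not depend on the names of the worlds. Write $c'\succeq_\omega c$ if $c'(A)\ge c(A)$ for all $A\ni\omega$ and $c'(A)\le c(A)$ for all $A\not\ni\omega$. Call $s$ \emph{truth-directed} if $c'\succeq_\omega c$ implies $s(c')_\omega\ge s(c)_\omega$, and \emph{strictly} so if this inequality is strict when $c'\ne c$. Finally, $s$ is \emph{additive} if it has the form $s(c)_\omega=\sum_As_A(c(A),1_A(\omega))$.

\begin{thm}\label{th:exist}
For every risk function $r$ there is a real-valued, continuous, symmetric and strictly $r$-proper scoring rule.
\end{thm}

\begin{thm}\label{th:dom}
Let $s$ be strictly $r$-proper and continuous on $\scr P$. Then for each $c\in\scr C\setminus\scr P$ some $p\in\scr P$ has $s(p)_\omega>s(c)_\omega$ for all $\omega$. If $p\in\scr P$, no credence $c\ne p$ has $s(c)_\omega\ge s(p)_\omega$ for all $\omega$.
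\end{thm}

\begin{thm}\label{th:truth}
\textup{(a)} Suppose that on $[1/n,1]$ the risk function $r$ is $C^2$ and satisfies
\begin{equation}\label{eq:lc}
   r'>0,\qquad rr''<(r')^2,\qquad (r-1)r''<(r')^2 .
\end{equation}
Then the rule in Theorem~\ref{th:exist} can be chosen strictly truth-directed.

\textup{(b)} Suppose $n\ge3$ and some symmetric, truth-directed, strictly $r$-proper rule is continuous on $\scr P$. Then $r(\frac{1+x}2)/r(x)$ is non-increasing on $[1/3,1]$.
\end{thm}

\begin{thm}\label{th:add}
Let $n\ge3$. If an additive rule is continuous, strictly truth-directed and strictly $r$-proper, then $r$ is affine on some non-degenerate interval. A symmetric rule of this kind exists if and only if $r(x)=x$ on $[1/n,1]$.
\end{thm}

Thus the accuracy argument for probabilism is available to risk-weighted agents on their own terms. With truth-directed scores, however, it generally requires giving up additivity.

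\begin{cor}\label{cor:power}
Let $r(x)=x^m$ with $m>1$, or $r(x)=(e^{\lambda x}-1)/(e^\lambda-1)$ with $\lambda\ne0$. There is a continuous, symmetric, strictly truth-directed and strictly $r$-proper scoring rule. Under every such rule the undominated credences are exactly the probabilities, and if $n\ge3$ no such rule is additive.
\end{cor}

The last two conditions in \eqref{eq:lc} are a strict form of log-concavity of $r$ and $1-r$. Some restriction is needed even for smooth risk-avoidant agents: for $r(x)=(x+x^{100})/2$, the ratio in Theorem~\ref{th:truth}(b) is below $1.1$ at $x=0.9$ and above $1.2$ at $x=0.98$. We do not determine exactly which $r$ allow truth-directedness.

For $r(x)=x$, Theorem~\ref{th:dom} is due to Predd et al.\ (2009) in the additive case. The non-additive version was announced by Pettigrew (2022) and proved by Pruss (2021) and Nielsen (2022), and Pruss (2024) found the optimal replacement for continuity. All of these results define propriety by expectation. Our proof of Theorem~\ref{th:dom} is a short fixed-point argument, in the spirit of the one Joyce (2009) gave for partitions. The main work lies in the other three theorems.

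Campbell-Moore and Salow (2022) brought $r$-propriety into accuracy theory and constructed such rules for the credence in a single proposition. In the elicitation literature, Offerman et al.\ (2009) and Carvalho (2015) describe how rank-dependent agents distort their reports under ordinary proper rules. Two remedies are known there. One is to add world-dependent constants so large that the ranking of the worlds never changes (Kothiyal, Spinu and Wakker 2011). Perfect credences in one world then score worse than hopeless ones in another, which symmetry forbids. The other is to pay in lottery tickets (e.g., Hossain and Okui 2013), so that the credence and the world no longer fix the score. We know of no earlier construction of symmetric strictly $r$-proper rules for nonlinear $r$ on three or more points. Our proofs use the classical ideas of building proper rules out of bets and of viewing them as gradients (Savage 1971; Schervish 1989).

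\begin{proof}[Proof of Corollary~\ref{cor:power}]
For $r=x^m$ we have $rr''=(1-1/m)(r')^2$ and $(r-1)r''\le0$. For the exponential family, $r''=\lambda r'$, and both $r'-\lambda r=\lambda/(e^\lambda-1)$ and $r'-\lambda(r-1)=\lambda e^\lambda/(e^\lambda-1)$ are positive. So \eqref{eq:lc} holds in both cases, and neither function is affine on any interval. Apply Theorems \ref{th:truth}(a), \ref{th:dom} and~\ref{th:add}.
\end{proof}

We now prepare for the proofs of the theorems. It is immediate from the definition that $V_{\sigma p}(\sigma f)=V_pf$, that $V_p(f+t)=V_pf+t$ for constants $t$, and that $V_pf$ is continuous on $\scr P\times\R^n$. If $f\le g$ on $\supp p$, then $V_pf\le V_pg$, with strict inequality if $f$ and $g$ are real-valued and differ somewhere on $\supp p$.

Let $\scr D=\{q\in[0,1]^n:\sum_iq_i\le1\}$. Put $[k]=\{1,\dots,k\}$, and use capitals for partial sums, so that $P_k=p_1+\dots+p_k$, $Q_k=q_1+\dots+q_k$ and $P_0=0$. We also set $q_{n+1}=0$. Call a vector $f$ \emph{sorted} if $f_1\ge\dots\ge f_n$, and write $d_kf=f_k-f_{k+1}$ for $1\le k<n$. For sorted $f\in\R^n$,
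\begin{equation}\label{eq:sorted}
   V_pf=f_n+\sum_{k<n}r(P_k)\,d_kf .
\end{equation}
So $V_p$ is linear on the cone of sorted vectors. The difficulty is that a symmetric rule must reach the wall $d_kf=0$ of this cone exactly when $p_k=p_{k+1}$.

\begin{lem}\label{lem:sym}
Let $X$ be $\scr P$ or $\scr D$, and let $f$ map the sorted members of $X$ continuously to $\R^n$. Suppose that $d_kf(q)>0$ when $d_kq>0$, that $d_kf(q)=0$ when $d_kq=0$, and that $V_pf(q)<V_pf(p)$ for all sorted $p\in\scr P$ and sorted $q\in X\setminus\{p\}$. Then $f$ has a continuous symmetric extension to $X$, and the last inequality holds for all $p\in\scr P$ and $q\in X\setminus\{p\}$.
\end{lem}

\begin{lem}\label{lem:bets}
Let $p^*\in\scr P$ be sorted, let $d_kp^*>0$, and let $0\le a<P^*_k$. There is a continuous map $g$ from sorted probabilities to sorted vectors in $\R^n$ such that for all sorted $p,q\in\scr P$:
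\begin{enumerate}
\item[(i)] $V_pg(q)\le V_pg(p)$, with strict inequality if $g(q)\ne g(p)$;
\item[(ii)] $d_jg(p)=0$ whenever $d_jp=0$;
\item[(iii)] $d_kg(p^*)>0$, while $d_kg(q)=0$ if $Q_k\le a$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:jensen}
If $M>1$, $p\in\scr P$, and $q\in\scr D$ is sorted and non-zero, then
$$
   \sum_{k=1}^n\bigl(q_k^{M-1}-q_{k+1}^{M-1}\bigr)\frac{P_k^M}{Q_k^{M-1}}\le\sum_{i=1}^np_i^M,
$$
with equality if and only if $p$ is proportional to $q$.
\end{lem}

As an illustration, take $r(x)=x^2$ and define, for $q\in\scr P$,
$$
   f(q)_\omega=\int_0^{q_\omega}\frac{dt}{q(\{i:q_i>t\})}.
$$
For sorted $q$, the value $V_pf(q)$ is the left side of Lemma~\ref{lem:jensen} with $M=2$. By Lemma~\ref{lem:sym}, this rule is therefore strictly $r$-proper among probabilities.

\begin{lem}\label{lem:explicit}
Under the hypothesis of Theorem~\ref{th:truth}(a), there is a continuous symmetric $f:\scr D\to\R^n$ such that for all $p\in\scr P$ and $q\in\scr D\setminus\{p\}$:
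\begin{enumerate}
\item[(i)] $V_pf(q)<V_pf(p)$;
\item[(ii)] $f(q)_j>f(p)_j$ if $q_j\ge p_j$ and $q_i\le p_i$ for all $i\ne j$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:modulus}
Let $h$ and $\delta\ge0$ be continuous real functions on a compact space, with $h\le0$ wherever $\delta=0$. Then there is an increasing homeomorphism $\Lambda$ of $[0,\infty)$ such that $h\le\Lambda\circ\delta$, with strict inequality wherever $\delta>0$.
\end{lem}

\begin{lem}\label{lem:grad}
Let $s$ be strictly $r$-proper and continuous on $\scr P$.
\begin{enumerate}
\item[(a)] If $s$ is symmetric and $p\in\scr P$, then $s(p)_i>s(p)_j$ if and only if $p_i>p_j$.
\item[(b)] Let $O$ be a set of probabilities with support $[m]$ on which $s(p)_1\ge\dots\ge s(p)_m$. Identify $p\in O$ with $u=(r(P_k))_{1\le k<m}\in\R^{m-1}$, and put $G(u)=V_ps(p)$ and $D(u)=(d_ks(p))_{1\le k<m}$. Then $s(p)_m=G(u)-u\cdot D(u)$ and
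\begin{equation}\label{eq:support}
   G(u')>G(u)+D(u)\cdot(u'-u)\qquad(u,u'\in O,\ u\ne u').
\end{equation}
In the interior of $O$ we have $\nabla G=D$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
For sorted $q$ put $f(\sigma q)=\sigma f(q)$. This is well defined because a permutation that fixes $q$ fixes $f(q)$. It is continuous on each of finitely many closed sets covering $X$, hence on $X$.

By symmetry, it suffices to compare a sorted $p\in\scr P$ with $\sigma q$ for sorted $q$. Since $p(\sigma[k])\le P_k$,
$$
   V_pf(\sigma q)=f(q)_n+\sum_{k<n}r\bigl(p(\sigma[k])\bigr)d_kf(q)\le V_pf(q)\le V_pf(p).
$$
If equality holds throughout, then $q=p$, and $p(\sigma[k])=P_k$ for every $k$ with $d_kp>0$. This forces $\sigma[k]=[k]$ for all such $k$, so $\sigma q=p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bets}]
We offer the agent a finite menu of bets on the events $[j]$. The stakes are arranged so that when $p_j=p_{j+1}$, any attractive bet on $[j]$ is outdone by one on $[j-1]$ or $[j+1]$.

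Let $\theta=(p^*_k+p^*_{k+1})/2$. Then $P^*_j<P^*_k+\theta(j-k)$ for all $j\ne k$ in $\{0,\dots,n\}$. So for a small enough $\delta>0$ the numbers
$$
   \ell_j=P^*_k-\delta+\theta(j-k)-2\delta(j-k)^2\qquad(0\le j\le n)
$$
satisfy $\ell_k>a$ and $\ell_j>P^*_j$ for $j\ne k$. In particular, all $\ell_j$ are positive and $\ell_n>1$. Let $\mu>0$ be the minimum of $r(x+\delta)-r(x)$ on $[0,1-\delta]$, and let $K=2/\mu\ge2$. The menu consists of the constant vector $1$ and the sorted vectors
$$
   b_{j,i}=K^{i+1}\bigl(1_{[j]}-r(\ell_j+i\delta)\bigr),
$$
for $1\le j<n$ and integers $i\ge0$ with $\ell_j+i\delta<1$. By \eqref{eq:sorted},
$$
   V_pb_{j,i}=K^{i+1}\bigl(r(P_j)-r(\ell_j+i\delta)\bigr).
$$

Let $w(p)$ be the probability vector on the menu that maximizes $\sum_bw_bV_pb-\frac12|w|^2$. It is the Euclidean projection of $(V_pb)_b$ onto a simplex, so it is unique and continuous in $p$. Put
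$$
   g(p)=\sum_bw_b(p)\,b-\tfrac12|w(p)|^2 .
$$
By \eqref{eq:sorted}, $V_pg(q)=\sum_bw_b(q)V_pb-\frac12|w(q)|^2$, and (i) follows.

Say that $p$ \emph{uses} $b$ if $w_b(p)>0$. In that case shifting weight from $b$ to another item $b'$ cannot help, so $V_pb-w_b(p)\ge V_pb'-w_{b'}(p)$. Hence
\begin{equation}\label{eq:uses}
   V_pb>V_pb'-1\quad\text{for every $b'$ on the menu.}
\end{equation}
Taking $b'=1$, we see that $p$ uses $b_{j,i}$ only if $P_j>\ell_j+i\delta$.

For (ii), suppose that $d_jp=0$ and that $p$ uses $b_{j,i}$. Put $e_l=P_l-\ell_l$. Then $e_j>i\delta$ and $e_{j-1}+e_{j+1}=2e_j+4\delta$, so $e_l>(i+2)\delta$ for some $l\in\{j-1,j+1\}$. As $e_0$ and $e_n$ are negative, $1\le l<n$. Thus $b_{l,i+1}$ is on the menu, and
$$
   V_pb_{l,i+1}\ge K^{i+2}\mu=2K^{i+1}\ge V_pb_{j,i}+1 .
$$
This contradicts \eqref{eq:uses}. So $p$ uses no bet on $[j]$, and $d_jg(p)=0$.

For (iii), note that $V_{p^*}b_{k,0}\ge K\mu=2$, so $p^*$ does not use the constant $1$. Nor does it use any $b_{j,i}$ with $j\ne k$, since $P^*_j<\ell_j$. It therefore uses a bet on $[k]$, and $d_kg(p^*)>0$. If $Q_k\le a<\ell_k$, then $q$ uses no bet on $[k]$.
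\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jensen}]
Let $q$ have support $[m]$. Only the terms with $k\le m$ contribute, and for these Jensen's inequality with weights $q_i/Q_k$ gives
$$
   \frac{P_k^M}{Q_k^{M-1}}\le\sum_{i\le k}\frac{p_i^M}{q_i^{M-1}} .
$$
After exchanging the order of summation, the left side of the lemma is at most $\sum_{i\le m}p_i^M$. Equality in the lemma requires $p_i=0$ for $i>m$. It also requires equality in Jensen's inequality for $k=m$, whose coefficient is positive, so $p$ is proportional to $q$. Conversely, proportionality makes each step an equality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explicit}]
We first modify $r$ below $x_0=1/n$. Let $\alpha=x_0r'(x_0)/r(x_0)$, and let $\rho=r$ on $[x_0,1]$. On $(0,x_0]$, let $\rho(x)=r(x_0)(x/x_0)^\alpha$ if $\alpha\ge1$, and let $\rho$ be the tangent line to $r$ at $x_0$ if $\alpha<1$. Then $\rho$ is $C^1$ on $(0,1]$ and $C^2$ away from $x_0$, with $0<\rho\le1$ and $\rho'>0$. Put
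$$
   \eta=\rho/\rho',\qquad\gamma=(1-\rho)/\rho' .
$$
Then $\eta'=1-\eta\rho''/\rho'$ and $\gamma'=-1-\gamma\rho''/\rho'$. There are constants $\kappa>0$ and $L\ge0$ such that, away from $x_0$,
$$
   \eta'\ge\kappa,\qquad\gamma'\le-\kappa,\qquad x\rho''(x)/\rho'(x)\le L .
$$
Above $x_0$ this follows from \eqref{eq:lc} and compactness, and below $x_0$ from the formulas for $\rho$. Fix $M>\max(L+1,1/\kappa)$. Then $x^{1-M}\rho'(x)$ is strictly decreasing.

Let $\phi(t)=t^M$. For sorted non-zero $q\in\scr D$, put $\Delta_k=\phi'(q_k)-\phi'(q_{k+1})\ge0$ and
\begin{equation}\label{eq:formula}
   f(q)=\sum_{i=1}^n\phi(q_i)+\sum_{k=1}^n\Delta_k\,\frac{1_{[k]}-\rho(Q_k)}{\rho'(Q_k)} .
\end{equation}
(When $r$ is the identity, this is the usual power score.) Put $f(0)=0$. Since $1/\rho'(x)\le x^{-L}/\rho'(1)$, we have $f(q)=O(q_1^{M-1-L})$, so $f$ is continuous also at $0$. The quantity $d_kf(q)=\Delta_k/\rho'(Q_k)$ has the sign required in Lemma~\ref{lem:sym}.

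Let $p\in\scr P$ be sorted. Then $P_k\ge1/n$ for $k\ge1$, so $r(P_k)=\rho(P_k)$ and
$$
   V_pf(q)=\sum_iq_i^M+\sum_k\Delta_k\,\frac{\rho(P_k)-\rho(Q_k)}{\rho'(Q_k)} .
$$
In particular $V_pf(p)=\sum_ip_i^M>V_pf(0)$. Because $x^{1-M}\rho'(x)$ is strictly decreasing,
$$
   \frac{\rho(P_k)-\rho(Q_k)}{\rho'(Q_k)}\le\frac1M\left(\frac{P_k^M}{Q_k^{M-1}}-Q_k\right),
$$
with equality only if $P_k=Q_k$. Also $\sum_k\Delta_kQ_k=M\sum_iq_i^M$. So $V_pf(q)$ is at most the left side of Lemma~\ref{lem:jensen}, and hence at most $V_pf(p)$. Equality requires that $p$ be proportional to $q$ and that $P_k=Q_k$ for some $k\ge1$, so that $q=p$. Lemma~\ref{lem:sym} now extends $f$ to $\scr D$ and gives (i).

For (ii), fix $j$ and let $q$ be an interior point of $\scr D$ with strictly decreasing coordinates and with no $Q_k$ equal to $x_0$. Let $g_k=\gamma(Q_k)$ for $k\ge j$, let $g_k=-\eta(Q_k)$ for $1\le k<j$, and let $g_0=0$. For $k\ge1$, write $g_k'$ for the derivative of $g_k$ with respect to $Q_k$, so that $g_k'\le-\kappa$. Then $f(q)_j=\sum_i\phi(q_i)+\sum_kg_k\Delta_k$, and
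$$
   \frac{\partial f(q)_j}{\partial q_i}=\phi'(q_i)+\phi''(q_i)(g_i-g_{i-1})+\sum_{k\ge i}g_k'\Delta_k .
$$
Note that $\sum_{k\ge i}\Delta_k=\phi'(q_i)$ and $q_i\phi''(q_i)=(M-1)\phi'(q_i)$. If $i\ne j$, then $g_i-g_{i-1}\le-\kappa q_i$, where for $i=1$ we use $\eta(x)\ge\kappa x$. Therefore
\begin{equation}\label{eq:cross}
   \frac{\partial f(q)_j}{\partial q_i}\le-(\kappa M-1)\phi'(q_i)\qquad(i\ne j).
\end{equation}
For $i=j$ we have $g_j-g_{j-1}\ge\gamma(Q_j)$. For $k\ge j$ we have $0\le\gamma(Q_k)\le\gamma(Q_j)$ and $Q_k\ge q_j$, so $g_k'\ge-1-L\gamma(Q_j)/q_j$. Therefore
\begin{equation}\label{eq:own}
   \frac{\partial f(q)_j}{\partial q_j}\ge(M-1-L)\,\phi'(q_j)\,\gamma(Q_j)/q_j\ge0 .
\end{equation}

By symmetry, the bound \eqref{eq:cross} and the non-negativity in \eqref{eq:own} hold throughout $\scr D$ off finitely many hyperplanes. Integrate them along axis-parallel segments that meet these hyperplanes in finitely many points, and pass to all other axis-parallel segments by continuity. It follows that on $\scr D$ the function $f(q)_j$ is strictly decreasing in each $q_i$ with $i\ne j$, and non-decreasing in $q_j$.

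If $p$ and $q$ are as in (ii), then $q_i<p_i$ for some $i\ne j$, since otherwise $q\ge p$ and hence $q=p$. We can move from $p$ to $q$ within $\scr D$ by first lowering the coordinates $i\ne j$ and then raising the $j$th. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:modulus}]
Let $m(t)$ be the supremum of $0$ and the values of $h$ on $\{\delta\le t\}$. It is bounded and non-decreasing, and tends to $0$ as $t\downarrow0$ by compactness. Take $\Lambda(0)=0$ and $\Lambda(t)=t+t^{-1}\int_t^{2t}m(v)\,dv$ for $t>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Strict $r$-propriety gives $V_ps(p)>-\infty$, so $s(p)$ is finite on $\supp p$.

(a) If $p_i=p_j$, then $s(p)_i=s(p)_j$ by symmetry. Suppose $p_i>p_j$ but $s(p)_i\le s(p)_j$, and let $\sigma$ transpose $i$ and $j$. Each set $\{\omega:s(p)_\omega>t\}$ that contains $i$ also contains $j$, so applying $\sigma$ does not lower its $p$-probability. Hence $V_ps(\sigma p)\ge V_ps(p)$, which is impossible as $\sigma p\ne p$.

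(b) If $p$ and $p'$ correspond to $u$ and $u'$, then \eqref{eq:sorted}, applied on $[m]$, gives $V_{p'}s(p)=s(p)_m+u'\cdot D(u)$. This yields the formula for $s(p)_m$ and, by strict $r$-propriety, \eqref{eq:support}. Exchanging $u$ and $u'$ shows that $G(u')-G(u)$ lies between $D(u)\cdot(u'-u)$ and $D(u')\cdot(u'-u)$. Since $D$ is continuous, $\nabla G=D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
Let $p\ne q$ be sorted probabilities. Exchanging them if necessary, assume that $\max_k(P_k-Q_k)>0$, and let $k$ be the largest maximizer. Then $1\le k<n$ and $p_k\ge q_k\ge q_{k+1}>p_{k+1}$. Lemma~\ref{lem:bets}, with $p^*=p$ and $a=Q_k$, provides a map $g$ with $g(p)\ne g(q)$.

The conditions $g(p)\ne g(q)$ and $d_kg(p)>0$ are open. By the Lindel\"of property, there is therefore a sequence $g^1,g^2,\dots$ of maps from Lemma~\ref{lem:bets} with two properties. Any two distinct sorted probabilities are distinguished by some $g^m$, and whenever $p$ is sorted and $d_kp>0$, some $g^m$ has $d_kg^m(p)>0$. Put
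$$
   f=\sum_{m\ge1}\frac{2^{-m}}{1+\sup|g^m|}\,g^m .
$$
The series converges uniformly. By \eqref{eq:sorted} and parts (i) and (ii) of Lemma~\ref{lem:bets}, $f$ satisfies the hypotheses of Lemma~\ref{lem:sym}. Extend it to $\scr P$ by that lemma.

Finally, let $\bar c$ be the point of the closed convex set $\scr P\subseteq\scr C$ nearest to $c$, and set $s(c)=f(\bar c)-|c-\bar c|$. This rule has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dom}]
If $c\ne p$, then $s(p)_\omega>s(c)_\omega$ for some $\omega\in\supp p$, since otherwise $V_ps(c)\ge V_ps(p)$. This gives the second claim.

Now fix $c\notin\scr P$ and put $h_\omega(p)=\arctan s(p)_\omega-\arctan s(c)_\omega$. For each non-empty $S\subseteq\Omega$, the continuous function $\max_{\omega\in S}h_\omega$ is positive on the compact face $\{p:\supp p\subseteq S\}$. Hence there is an $\varepsilon>0$ such that every such face is covered by the closed sets $\{h_\omega\ge\varepsilon\}$ with $\omega\in S$. The theorem of Knaster, Kuratowski and Mazurkiewicz (1929) says that $n$ closed subsets of the simplex with this covering property have a common point. That point is the required $p$.
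\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:truth}(a)]
Take $f$ from Lemma~\ref{lem:explicit}. Let
$$
   \pi(c)=\frac{(c_1,\dots,c_n)}{\max(1,\sum_ic_i)}\in\scr D,\qquad F(c)=f(\pi(c)).
$$
Suppose $c\succeq_\omega p\in\scr P$, and let $q=\pi(c)$. Then $q_i\le c_i\le p_i$ for $i\ne\omega$. Also $q_\omega\ge p_\omega$, since either $q_\omega=c_\omega$ or $\sum_iq_i=1$. So by Lemma~\ref{lem:explicit}(ii),
\begin{equation}\label{eq:F}
   c\succeq_\omega p\ \text{ implies }\ F(c)_\omega\ge f(p)_\omega,\ \text{ with equality only if }\pi(c)=p .
\end{equation}
On the compact space $\scr C\times\scr P\times\Omega$ define
$$
   \delta^\pm(c,p,\omega)=\sum_{A\ni\omega}\bigl(c(A)-p(A)\bigr)^\pm+\sum_{A\not\ni\omega}\bigl(p(A)-c(A)\bigr)^\pm,
$$
where $x^\pm=\max(\pm x,0)$. Thus $\delta^-=0$ exactly when $c\succeq_\omega p$.

We first build an auxiliary strictly $r$-proper rule. By \eqref{eq:F} and Lemma~\ref{lem:modulus}, there is a $\Lambda$ with $f(p)_\omega-\Lambda(\delta^-)\le F(c)_\omega$, strictly when $\delta^->0$. Let
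$$
   T(c)_\omega=\max_{p\in\scr P}\bigl[f(p)_\omega-\Lambda(\delta^-(c,p,\omega))\bigr].
$$
Then $T$ is continuous, $T\le F$, and $T=f$ on $\scr P$. Moreover, $T(c)_\omega\ge f(p)_\omega$ whenever $c\succeq_\omega p$.

Suppose $V_pT(c)\ge V_pf(p)$. By Lemma~\ref{lem:explicit}(i), $\pi(c)=p$, and then $T(c)=F(c)$ on $\supp p$. For $\omega\in\supp p$, a maximizer $p'$ in the definition of $T(c)_\omega$ must therefore satisfy $c\succeq_\omega p'$ and $f(p')_\omega=F(c)_\omega$. By \eqref{eq:F}, $p'=p$. So $c\succeq_\omega p$ for every $\omega\in\supp p$. This gives $c(A)\ge p(A)$ when $p(A)>0$, and $c(A)\le p(A)$ when $p(A)<1$. As $c$ takes values in $[0,1]$, we get $c=p$. Thus $T$ is strictly $r$-proper.

It follows that $e(c)=\min_{p\in\scr P}[V_pf(p)-V_pT(c)]$ is continuous, zero on $\scr P$ and positive elsewhere. The rule $B=T+e/2$ is continuous, strictly $r$-proper and equal to $f$ on $\scr P$. Further, $B(c)_\omega>f(p)_\omega$ whenever $c\succeq_\omega p$ and $c\ne p$. For $c\notin\scr P$ this holds because $e(c)>0$, and for $c\in\scr P$ it follows from \eqref{eq:F}.

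So on the compact set $\{\delta^-=0\}$, the function $B(c)_\omega-f(p)_\omega$ is non-negative and vanishes only where $\delta^+=0$. Applying Lemma~\ref{lem:modulus} there with $h=\delta^+$ and inverting the resulting function, we get an increasing homeomorphism $\chi$ of $[0,\infty)$ such that $f(p)_\omega+\chi(\delta^+)\le B(c)_\omega$ wherever $\delta^-=0$. One more application gives a $\Lambda_1$ such that
$$
   s(c)_\omega:=\max_{p\in\scr P}\bigl[f(p)_\omega+\chi(\delta^+(c,p,\omega))-\Lambda_1(\delta^-(c,p,\omega))\bigr]\le B(c)_\omega
$$
for all $c$ and $\omega$.

The rule $s$ is real-valued, continuous and symmetric. It equals $B$ on $\scr P$ (take $p=c$) and is at most $B$ elsewhere, so it is strictly $r$-proper. If $c'\succeq_\omega c$ and $c'\ne c$, then replacing $c$ by $c'$ does not lower $\delta^+$, does not raise $\delta^-$, and changes at least one of them. So the bracket strictly increases for every $p$, and $s(c')_\omega>s(c)_\omega$.
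\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:truth}(b)]
Apply Lemma~\ref{lem:grad} with $O$ the set of sorted probabilities with support $[3]$. The edge $p_2=p_3$ of $O$ is the curve $u_2=\beta(u_1)$, where $\beta(r(x))=r(\frac{1+x}2)$, and $D_2=0$ on it. Put $g(t)=G(t,\beta(t))$. Applying \eqref{eq:support} to pairs of points on the edge shows that $g'(t)=D_1(t,\beta(t))$. The function $N(u)=G(u)-g(u_1)$ vanishes on the edge and, again by \eqref{eq:support}, is positive on the rest of $O$.

Replacing $p_2$ and $p_3$ by their average produces a probability $\tilde p\succeq_3p$ on the edge. So $s(p)_3\le s(\tilde p)_3$, that is,
$$
   G(u)-u\cdot D(u)\le g(u_1)-u_1g'(u_1).
$$
In the interior of $O$ this says that $N\le u\cdot\nabla N$. Hence for each constant $a$, the function $N(t,at)/t$ is non-decreasing in $t$ as long as $(t,at)$ stays in the interior of $O$.

Suppose the conclusion fails. Then there are $r(1/3)<t_0<t_1<1$ with $\beta(t_0)/t_0<\beta(t_1)/t_1=a$. We may take $t_1$ to be the first point after $t_0$ at which $\beta(t)/t=a$. The point $(t_1,at_1)$ has $p_1>p_2=p_3>0$. For $t$ slightly less than $t_1$ we have $at>\beta(t)$, so $(t,at)$ is interior to $O$. Thus $N(t,at)/t$ is positive and non-decreasing for these $t$, yet tends to $0$ as $t\uparrow t_1$. This is a contradiction.
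\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:add}]
Let $s$ be additive, continuous, strictly truth-directed and strictly $r$-proper. Varying one credence at a time shows that for $A\ne\emptyset,\Omega$ the function $\phi_A=s_A(\cdot,1)-s_A(\cdot,0)$ is finite, continuous and strictly increasing on $(0,1)$. Below, $A$ ranges over these sets; the other two contribute only constants on $\scr P$. We work with probabilities of full support.

The finitely many closed sets $\{p:\sigma s(p)\text{ is sorted}\}$ cover $\scr P$, so one of them has interior. After relabeling, $s(p)$ is sorted on a non-empty open set $O$. Starting at any point of $O$, vary $(x,y)=(P_1,P_2)$ in a small open rectangle $I\times J$, keeping the other $P_k$ fixed. Then $p(A)=\alpha_Ax+\beta_Ay+\tau_A$, where $\alpha_A=1_A(1)-1_A(2)$, $\beta_A=1_A(2)-1_A(3)$ and $\tau_A$ is constant. If $\alpha_A$ and $\beta_A$ are both non-zero, then $\alpha_A=-\beta_A$. Hence, for some functions $a$ and $b$,
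$$
   d_1s(p)=a(x)-\theta(y-x),\qquad d_2s(p)=b(y)+\theta(y-x),
$$
where $\theta(z)=\sum_{\alpha_A\beta_A\ne0}\beta_A\phi_A(\beta_Az+\tau_A)$. This sum includes $A=\{2\}$, so $\theta$ is continuous and strictly increasing.

By Lemma~\ref{lem:grad}(b), the mixed difference of $V_ps(p)$ over a rectangle $[x_0,x_1]\times[y_0,y_1]\subseteq I\times J$ can be computed by integrating in either variable. This gives
$$
   \int_{x_0}^{x_1}[\theta(y_1-x)-\theta(y_0-x)]\,dr(x)=\int_{y_0}^{y_1}[\theta(y-x_0)-\theta(y-x_1)]\,dr(y).
$$
So the images of the product measure $dr\otimes d\theta$ under $(x,z)\mapsto(x,x+z)$ and under $(y,z)\mapsto(y-z,y)$ agree on these rectangles, and hence on all Borel subsets of $I\times J$. On a parallelogram $\{x_0\le x\le x_1,\ z_0\le y-x\le z_1\}\subseteq I\times J$, this reads
$$
   [r(x_1)-r(x_0)]\,[\theta(z_1)-\theta(z_0)]=\int_{z_0}^{z_1}[r(x_1+z)-r(x_0+z)]\,d\theta(z).
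$$
Divide by $\theta(z_1)-\theta(z_0)$ and let $z_1\downarrow z_0$. We find that $r$ has equal increments over any closed subintervals of $I$ and of $J$ that have equal length. Its increments within $I$ thus depend only on length, so $r$ is affine on $I$. This proves the first claim.

Now let $s$ be symmetric as well. By Lemma~\ref{lem:grad}(a), we may take $O=\{p_1>\dots>p_n>0\}$, on which $P_1$ takes every value in $(1/n,1)$. So $r(x)=\kappa x+1-\kappa$ on $[1/n,1]$ for some $\kappa>0$, and \eqref{eq:sorted} gives
$$
   V_ps(p)=\kappa E_ps(p)+(1-\kappa)\max_\omega s(p)_\omega .
$$
Let $\Psi(p)=\sum_A\int_{1/2}^{p(A)}\phi_A(t)\,dt$. Then $\partial\Psi/\partial P_k=d_ks(p)$, so by Lemma~\ref{lem:grad}(b) the function $V_ps(p)-\kappa\Psi(p)$ is constant on $O$. The same holds on each $\sigma O$, and by continuity the constants agree.

Suppose $\kappa\ne1$. Each of $\Psi(p)$, $E_ps(p)$ and $s(p)_2$ has the form $\sum_Ah_A(p(A))$. By the preceding paragraph, so does
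$$
   H(p)=\max_\omega s(p)_\omega-s(p)_2 .
$$
Choose $p^0$ of full support with $p^0_1=p^0_2>p^0_i$ for all $i>2$. By Lemma~\ref{lem:grad}(a), near $p^0$ we have $H(p)=0$ if $p_1\le p_2$ and $H(p)>0$ if $p_1>p_2$.

The vector $1_{\{1\}}-1_{\{2\}}$ takes three values, so it is not a linear combination of $1_\Omega$ and $1_A$. Hence for each $A$ there is an arbitrarily small $v^A\in\R^n$ with $\sum_iv^A_i=\sum_{i\in A}v^A_i=0$ and $v^A_1<v^A_2$. The difference operator with step $v^A$ annihilates $h_A(p(A))$, so the product of all these operators annihilates $H$. Thus $H(p)$ is a signed sum of the values $H(p+\sum_{A\in\scr S}v^A)$ over non-empty families $\scr S$. If $p$ is close enough to $p^0$, all these values are $0$, and so $H(p)=0$ even when $p_1>p_2$. This contradiction shows that $\kappa=1$.

Conversely, suppose $r(x)=x$ on $[1/n,1]$, and take the Brier rule $s(c)_\omega=-\sum_{A\subseteq\Omega}(c(A)-1_A(\omega))^2$. It is additive, continuous, symmetric, strictly truth-directed and strictly proper in the ordinary sense. It has $d_ks(p)=2^{n-1}d_kp$, and for sorted $p$ the functional $V_p$ agrees with $E_p$ on sorted vectors. Lemma~\ref{lem:sym} therefore gives $V_ps(q)<V_ps(p)$ for distinct $p,q\in\scr P$. If $c\notin\scr P$, then Theorem~\ref{th:dom} for the identity risk function gives a $q\in\scr P$ with $s(c)<s(q)$ everywhere, and so $V_ps(c)<V_ps(q)\le V_ps(p)$.
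\end{proof}

\end{document}
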